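\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,stmaryrd,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\FML}{\mathsf{FML}_{\mathcal L}}
\newcommand{\Thy}{\operatorname{Th}_{\tau}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{A Short Proof of the Lindstr\"om Theorem for Fitting's Modal Logic over a Finite Heyting Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Lindstr\"om Theorem for Fitting's Modal Logic}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Das's Lindstr\"om theorem for Fitting's modal logic with exact truth tests, over a finite Heyting algebra and crisp Kripke frames. A single axiom scheme in fresh propositional variables replaces the construction of elementary embeddings and chains. As a result, the Tarski Union Property can be deleted from the hypotheses: an abstract extension that is compact (in all signatures, as in the original theorem) and strongly invariant under bisimulation has the same $1$-expressive power as the base logic.
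\keywords{many-valued modal logic \and Lindstr\"om theorem \and bisimulation \and compactness \and saturation}
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In Fitting's many-valued modal logic~\cite{fitting}, formulas are evaluated at the states of a Kripke model and take values in a finite algebra. Maruyama's version~\cite{maruyama}, denoted here by $\FML$, is based on a finite Heyting algebra $\mathcal L$. For each truth value $\ell$ it has a connective $T_\ell$ that tests whether a formula takes exactly that value.

Lindstr\"om theorems for modal logics usually combine bisimulation invariance with further conditions. De Rijke~\cite{derijke} assumes a finite-depth property. Van Benthem~\cite{vanbenthem} derives that property from compactness and closure under relativization; see also~\cite{btv}. Otto and Piro~\cite{ottopiro} use compactness and the Tarski Union Property to treat the global modality and the guarded fragment. Badia and Olkhovikov~\cite{badia} use the same two conditions for modal logic over a finite MTL-chain.

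The closest work is that of Das~\cite{das}. He proved that an abstract extension of $\FML$ has no additional $1$-expressive power if it is compact, has the Tarski Union Property, and is strongly invariant under bisimulation. These extensions are not assumed to be closed under relativization, so van Benthem's argument is not available. Instead, Das uses six axiom schemes to embed a tree elementarily into a larger tree that realizes its successor types. The new states bring new types, so the construction is repeated $\omega$ times, and the Tarski Union Property is applied at the limit.

Our aim is to obtain saturation in one step. For a countable set $\Gamma$ of modal formulas, let $\Gamma_0,\Gamma_1,\ldots$ be longer and longer finite conjunctions exhausting $\Gamma$. We take one fresh variable $q_\Gamma$ and require of every reachable state:
\begin{quote}
if some successor satisfies $\Gamma_n$, then some successor satisfies $q_\Gamma$, and all successors satisfying $q_\Gamma$ satisfy $\Gamma_n$.
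\end{quote}
On a tree, finitely many of these requirements can be met by marking a best successor of each state. All of them together say that $\Gamma$ is realized by a successor whenever each of its finite parts is. The requirements name no particular state, so they also govern the new states produced by compactness. No embedding or iteration is needed, and we obtain Das's theorem without assuming the Tarski Union Property.

Several ingredients are borrowed. The Boolean tests, and the marking of witnesses in an unravelling by fresh variables, appear in~\cite{das}, whose saturation construction follows~\cite{badia}. Choosing a witness for as long an initial segment of a type as possible is familiar from the proof that ultraproducts are countably saturated~\cite[Section~6.1]{changkeisler}. The Hennessy--Milner argument and the final compactness argument are standard~\cite[Chapter~2]{brv}. Our contribution is the axiom scheme, in which one marker serves all states at once. None of the cited results is used as a premise.

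Sections~\ref{sec:base} and~\ref{sec:abstract} fix the definitions. Section~\ref{sec:axioms} proves the two properties of the axiom scheme, and Section~\ref{sec:lindstrom} deduces the theorem. Section~\ref{sec:conclusion} mentions some remaining questions.

\section{Fitting's modal logic with exact truth tests}
\label{sec:base}
Fix a finite Heyting algebra $\mathcal L=(L,\wedge,\vee,\to,0,1)$. We assume $0\neq1$, since otherwise all formulas have the same value and the theorem is trivial. A \emph{signature} is any set $\tau$ of propositional variables. The set $\FML(\tau)$ is built from $\tau\cup\{0,1\}$ using $\wedge,\vee,\to,\Box$ and the unary connectives $T_\ell$, $\ell\in L$.

A \emph{$\tau$-model} $M=(W_M,R_M,V_M)$ consists of a nonempty set, a binary relation on it, and a map $V_M:\tau\to L^{W_M}$. The value $\val{\varphi}_M(x)\in L$ is given by $V_M$ on variables, by the operations of $\mathcal L$ for $0,1,\wedge,\vee,\to$, and by
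\[
\val{T_\ell\varphi}_M(x)=
\begin{cases}
1&\text{if }\val{\varphi}_M(x)=\ell,\\
0&\text{otherwise,}
\end{cases}
\qquad
\val{\Box\varphi}_M(x)=\bigwedge_{xR_My}\val{\varphi}_M(y).
\]
Empty meets and empty conjunctions are $1$. The pointed model $(M,x)$ \emph{satisfies} $\varphi$, written $M,x\models\varphi$, if $\val{\varphi}_M(x)=1$. It satisfies a set of formulas if it satisfies every member.

\subsection{Classical connectives}
We use the abbreviations
\[
N\varphi:=T_0T_1\varphi,\qquad
\Diamond_1\varphi:=N\Box N\varphi,\qquad
\varphi\Rightarrow\psi:=N(\varphi\wedge N\psi).
\]
A state satisfies $N\varphi$ exactly when it does not satisfy $\varphi$. Also, a meet equals $1$ exactly when all its terms do. Hence, with respect to $\models$, the connectives $N,\wedge,\Rightarrow,\Box,\Diamond_1$ obey the classical clauses for negation, conjunction, implication, necessity and possibility. We use this without further comment.

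\subsection{Theories and bisimulations}
If the signature of $M$ includes $\tau$, put
\[
\Thy(M,x)=\{\psi\in\FML(\tau):M,x\models\psi\}.
\]
\begin{lem}
\label{lem:theory}
If $K,y\models\Thy(M,x)$, then $\Thy(K,y)=\Thy(M,x)$, and $V_K(p)(y)=V_M(p)(x)$ for all $p\in\tau$.
\end{lem}
\begin{proof}
The set $\Thy(M,x)$ contains $\psi$ or $N\psi$ for each $\psi\in\FML(\tau)$, and it contains $T_\ell p$ for $\ell=V_M(p)(x)$.\qed
\end{proof}

A \emph{bisimulation} between $\tau$-models $M$ and $K$ is a relation $Z\subseteq W_M\times W_K$ with the following property. If $xZy$, then $x$ and $y$ give the same value to each $p\in\tau$, every successor of $x$ is $Z$-related to a successor of $y$ (\emph{forth}), and vice versa (\emph{back}). We call $(M,x)$ and $(K,y)$ \emph{bisimilar} if $xZy$ for some bisimulation $Z$.

The \emph{unravelling} of $(M,w)$ has as states the finite $R_M$-paths from $w$. The successors of a path are its one-step extensions, and a path carries the valuation of its last state. Relating each path to its last state is a bisimulation, which links the root $(w)$ to $w$. No state of an unravelling has two predecessors.

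\section{Abstract extensions}
\label{sec:abstract}
The following notions are those of~\cite{das}.
\begin{defn}
\label{def:extension}
An \emph{abstract extension} $\mathscr L$ of $\FML$ provides, for every signature $\tau$, a set of formulas $\mathscr L(\tau)\supseteq\FML(\tau)$ and a value $\val{\varphi}_M(x)\in L$ for each $\varphi\in\mathscr L(\tau)$ and each pointed $\tau$-model $(M,x)$, such that:
\begin{enumerate}[(i)]
\item $\mathscr L(\tau)$ is closed under the connectives of $\FML$, and variables and connectives are evaluated as in Section~\ref{sec:base};
\item if $\tau\subseteq\sigma$, then $\mathscr L(\tau)\subseteq\mathscr L(\sigma)$, and each $\varphi\in\mathscr L(\tau)$ has the same values in a $\sigma$-model as in its $\tau$-reduct;
\item each $\varphi\in\mathscr L(\sigma)$ belongs to $\mathscr L(\tau)$ for some finite $\tau\subseteq\sigma$;
\item isomorphic pointed models give each formula the same value.
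\end{enumerate}
\end{defn}
Satisfaction again means having value $1$. By (i), the classical clauses for $N,\wedge,\Rightarrow,\Box,\Diamond_1$ hold throughout $\mathscr L$.

The extension is \emph{compact} if, for every $\tau$, a subset of $\mathscr L(\tau)$ is satisfiable whenever all its finite subsets are. It is \emph{strongly invariant under bisimulation} if bisimilar pointed $\tau$-models give the same value to each formula of $\mathscr L(\tau)$. Two formulas of $\mathscr L(\tau)$ are \emph{$1$-equivalent} if the same pointed $\tau$-models satisfy them. We write $\mathscr L\equiv_1\FML$ if, for every $\tau$, each formula of $\mathscr L(\tau)$ is $1$-equivalent to one of $\FML(\tau)$; the converse inclusion is automatic.

The Tarski Union Property says that the union of a countable $\mathscr L$-elementary chain is an $\mathscr L$-elementary extension of each of its members. We shall not use it.

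\section{Saturation axioms}
\label{sec:axioms}
Let $\tau$ be finite, and enumerate the countable set $\FML(\tau)$ as $\psi_1,\psi_2,\ldots$. For $\Gamma\subseteq\FML(\tau)$ and $n<\omega$, define the formula
\[
\Gamma_n:=\bigwedge\bigl(\Gamma\cap\{\psi_1,\ldots,\psi_n\}\bigr).
\]
Then $\Gamma_0=1$, each $\Gamma_{n+1}$ entails $\Gamma_n$, and a state satisfies $\Gamma$ if and only if it satisfies every $\Gamma_n$.

Form $\tau^+$ by adding to $\tau$ a fresh variable $q_\Gamma$ for each $\Gamma\subseteq\FML(\tau)$. Put
\[
\alpha_{\Gamma,n}\;:=\;
\Diamond_1\Gamma_n\Rightarrow
\bigl(\Diamond_1q_\Gamma\wedge\Box(q_\Gamma\Rightarrow\Gamma_n)\bigr),
\]
and let
\[
\Sigma:=\{\Box^k\alpha_{\Gamma,n}:\Gamma\subseteq\FML(\tau),\ k,n<\omega\}
\subseteq\FML(\tau^+).
\]
Thus $M,w\models\Sigma$ means that every $\alpha_{\Gamma,n}$ holds at every state reachable from $w$ in zero or more steps.

\begin{prop}[Hennessy--Milner property]
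\label{prop:hm}
If the pointed $\tau^+$-models $(M,w)$ and $(K,v)$ satisfy $\Sigma$ and $\Thy(M,w)=\Thy(K,v)$, then their $\tau$-reducts are bisimilar.
\end{prop}
\begin{proof}
Let $xZy$ mean that $x$ is reachable from $w$, $y$ is reachable from $v$, and $\Thy(M,x)=\Thy(K,y)$. Then $wZv$, and related states agree on the variables of $\tau$ by Lemma~\ref{lem:theory}.

Suppose $xZy$ and $xR_Mx'$, and put $\Gamma=\Thy(M,x')$. Every $\Diamond_1\Gamma_n$ holds at $x$, hence at $y$. As $y$ satisfies every $\alpha_{\Gamma,n}$, it satisfies $\Diamond_1q_\Gamma$ and every $\Box(q_\Gamma\Rightarrow\Gamma_n)$. Choose a successor $y'$ of $y$ satisfying $q_\Gamma$. Then $y'$ satisfies every $\Gamma_n$, so $K,y'\models\Gamma$, and Lemma~\ref{lem:theory} gives $x'Zy'$. The back condition follows by exchanging $M$ and $K$.\qed
\end{proof}

\begin{prop}[Adding the axioms]
\label{prop:add}
Let $\mathscr L$ be a compact abstract extension that is strongly invariant under bisimulation. If $\Delta\subseteq\mathscr L(\tau)$ is satisfiable, then so is $\Delta\cup\Sigma$.
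\end{prop}
\begin{proof}
By bisimulation invariance, $\Delta$ holds at the root of an unravelled $\tau$-model $U$, and hence at the root of every expansion of $U$. By compactness, it suffices to find, for each $m<\omega$, a $\tau^+$-expansion of $U$ in which all $\alpha_{\Gamma,n}$ with $n\le m$ hold at all states.

Fix $m$. For each $\Gamma$ and each state $x$ that has a successor, take the largest $j\le m$ with $U,x\models\Diamond_1\Gamma_j$, which exists because $\Gamma_0=1$. Choose a successor $s_\Gamma(x)$ of $x$ satisfying $\Gamma_j$. Give $q_\Gamma$ the value $1$ on the range of $s_\Gamma$ and $0$ elsewhere.

Suppose that $n\le m$ and $x$ satisfies $\Diamond_1\Gamma_n$. Then $s_\Gamma(x)$ is defined, and it satisfies $\Gamma_n$ because the corresponding $j$ is at least $n$. Since no state has two predecessors, $s_\Gamma(x)$ is the one and only successor of $x$ satisfying $q_\Gamma$. Therefore $x$ satisfies $\Diamond_1q_\Gamma\wedge\Box(q_\Gamma\Rightarrow\Gamma_n)$, as required.\qed
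\end{proof}

\section{Lindstr\"om maximality}
\label{sec:lindstrom}
The next statement is the main theorem of~\cite{das} with the Tarski Union Property removed from its hypotheses.

\begin{thm}[Lindstr\"om maximality]
\label{thm:main}
Let $\mathcal L$ be a finite Heyting algebra. Every abstract extension $\mathscr L$ of $\FML$ that is compact and strongly invariant under bisimulation satisfies $\mathscr L\equiv_1\FML$.
\end{thm}
\begin{proof}
By Definition~\ref{def:extension}(ii) and (iii), it is enough to treat $\varphi\in\mathscr L(\tau)$ with $\tau$ finite.

Let $(M,w)$ be a pointed $\tau$-model of $\varphi$, and put $\Theta=\Thy(M,w)$. We claim that $\Theta\cup\{N\varphi\}$ is unsatisfiable. Otherwise Proposition~\ref{prop:add} gives pointed $\tau^+$-models of both
\[
\Theta\cup\{\varphi\}\cup\Sigma
\qquad\text{and}\qquad
\Theta\cup\{N\varphi\}\cup\Sigma .
\]
By Lemma~\ref{lem:theory}, both have $\tau$-theory $\Theta$, so their $\tau$-reducts are bisimilar by Proposition~\ref{prop:hm}. These reducts disagree on $\varphi$, which contradicts invariance and proves the claim.

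Let $\Psi$ be the set of formulas of $\FML(\tau)$ that entail $\varphi$, that is, all of whose pointed $\tau$-models satisfy $\varphi$. By the claim and compactness, some finite conjunction of members of $\Theta$ lies in $\Psi$. Since $(M,w)$ was arbitrary, every model of $\varphi$ satisfies a member of $\Psi$. In other words, $\{\varphi\}\cup\{N\theta:\theta\in\Psi\}$ is unsatisfiable. By compactness again, there are $\theta_1,\ldots,\theta_r\in\Psi$, with $r\ge0$, such that every model of $\varphi$ satisfies some $\theta_i$. Each $\theta_i$ entails $\varphi$, so $\varphi$ is $1$-equivalent to $N(N\theta_1\wedge\cdots\wedge N\theta_r)\in\FML(\tau)$.\qed
\end{proof}

Das's corollary on exact values holds under the same reduced hypotheses.

\begin{cor}[Exact-value definability]
Let $\mathscr L$ be as in Theorem~\ref{thm:main}. For $\varphi\in\mathscr L(\tau)$ and $\ell\in L$, some formula of $\FML(\tau)$ is satisfied by exactly those pointed $\tau$-models at which $\varphi$ has value $\ell$.
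\end{cor}
\begin{proof}
Apply the theorem to $T_\ell\varphi$.\qed
\end{proof}

\begin{rem}
Proposition~\ref{prop:add} uses compactness in a signature of size $2^{\aleph_0}$. This is within the hypothesis of~\cite{das}, whose proof also uses uncountable signatures, with a variable for each state and each successor type at that state. Theorem~\ref{thm:main} makes no claim about logics that are only assumed compact over one fixed vocabulary. It therefore does not conflict with the example of Kurz and Venema~\cite{kurzvenema}, which shows that compactness and bisimulation invariance alone are insufficient in their setting of coalgebras of a fixed type.
\end{rem}

\section{Conclusion and future work}
\label{sec:conclusion}
Over any finite Heyting algebra and crisp frames, $\FML$ is maximal in $1$-expressive power among its compact abstract extensions that are strongly invariant under bisimulation. Das~\cite{das} asked whether a relativization or finite-depth condition could take the place of the Tarski Union Property. Theorem~\ref{thm:main} shows that, in his framework, no substitute is required.

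The proof depends on the fact that, in a tree, one propositional variable can encode the choice of a successor at every state. It is natural to ask whether similar axioms remove the Tarski Union Property from other Lindstr\"om theorems, such as that for the guarded fragment~\cite{ottopiro}, and whether they can be adapted to $\mathcal L$-valued accessibility relations.

\end{document}
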